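# Is the Intercept Irreducible in Learning Across Domains?

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent criterion for learning across $E$ domains requires a number of samples per domain that decreases with $E$ to an intercept of order $1/\epsilon$. It concerns domains that each have their own Bayes classifier in a VC class and satisfy a margin condition. We ask whether many domains can lower this intercept when the task is to measure the average loss relative to the domain-wise Bayes classifiers. For every VC class with at least three members and every Massart margin in $(0,1)$, we show that the required number of samples per domain is
$$\frac1{\epsilon^2E}+\frac1{\epsilon\ln(eE)}+\frac1{\sqrt\epsilon},$$
up to a factor $\epsilon^{-o(1)}$. The domains need not be related in any way. The same intercept $\epsilon^{-1/2}$ governs learning the classifier that agrees best with the domain-wise Bayes classifiers. The proof constructs a learner with signed weights that removes label noise to accuracy $N^{-2+o(1)}$ from $N$ samples. If the Bayes classifiers may lie outside the class, the intercept can be $\epsilon^{-1+\alpha}$ for any $\alpha>0$.

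## 1 Introduction

Much of the theory of domain generalization counts training domains and assumes that each supplies enough data. Zheng (2026) asks how much is enough. In that work, domain $i$ has its own Bayes classifier $s_i$ in a class of VC dimension $d$, and satisfies a margin condition with constant $m$. A classifier is judged by its average loss relative to $s_1,\dots,s_E$. The proposed criterion for the number $N$ of samples per domain has the form
$$N\gtrsim\frac1{\epsilon^2E}+\frac{\kappa d}{m\epsilon},\tag{1}$$
where $\kappa$ is logarithmic. The second term is called an irreducible intercept.

When the $s_i$ conflict, no amount of data makes the relative loss of a single classifier small (see Section 2.4). Data can still tell us what that loss is. This amounts to estimating the average Bayes risk, and fitting each domain separately does so under (1). The intercept is then the price of learning one domain on its own. Since we only want an average over domains, it is not clear that this price must be paid.

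We show that it need not be. For every VC class, the true intercept is essentially $\epsilon^{-1/2}$, and it is approached at an inverse logarithmic rate in $E$.

The contributions are the following.

- We construct a weighted learner that, in expectation, acts like a learner of accuracy $N^{-2+o(1)}$ (Theorem 1). An ordinary learner attains only order $1/N$.
- We determine the minimax error for estimating the average Bayes risk, for all $E$ and $N$, up to a factor $N^{o(1)}$. We obtain the same intercept for learning against the noise-free labels (Theorems 2–4).
- We show that the assumption $s_i\in\mathcal H$ is responsible for the gain. The margin inequality that gives fast rates in one domain does not suffice (Theorem 5).

## 2 Theoretical Results

### 2.1 Preliminaries

Let $\mathcal X$ be countable, as in Zheng (2026), and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$. A domain is a distribution $P$ on $\mathcal X\times\{0,1\}$. It has marginal $\mu$, regression function $\eta(x)=P[Y=1\mid X=x]$ and risk $R_P(h)=P[h(X)\ne Y]$.

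For $0<m<1$, let $\mathcal P(\mathcal H,m)$ consist of the domains that have a Bayes classifier $s\in\mathcal H$ and satisfy Massart's condition, $|2\eta-1|\ge m$ almost surely. For such a domain,
$$m\,\mu(h\ne s)\le R_P(h)-R_P(s)\le\mu(h\ne s).\tag{2}$$

We observe $N$ independent examples from each of $E$ arbitrary domains $P_1,\dots,P_E\in\mathcal P(\mathcal H,m)$. Define
$$\bar R=\frac1E\sum_iR_{P_i}(s_i),\qquad \bar\ell(h)=\frac1E\sum_iR_{P_i}(h)-\bar R,\qquad \operatorname{dis}(h)=\frac1E\sum_i\mu_i(h\ne s_i).$$
Thus $\bar\ell$ is the average relative loss, and $\operatorname{dis}$ is the average error against the noise-free labels. We study the minimax errors
$$\mathfrak M(E,N)=\inf_{\hat R}\sup_{P_1,\dots,P_E}\mathbb E|\hat R-\bar R|,\qquad \mathfrak L(E,N)=\inf_{\hat h}\sup_{P_1,\dots,P_E}\Big(\mathbb E\operatorname{dis}(\hat h)-\inf_{h\in\mathcal H}\operatorname{dis}(h)\Big).$$

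A *weighted learner* outputs a real weight $W$ and a classifier $\hat h$, not necessarily in $\mathcal H$. Its *signed law* is the function $h\mapsto\mathbb E[W\mathbf 1\{\hat h=h\}]$. Distances between signed laws are measured in $\ell_1$. We write $\mathcal B(t)=\{h:\mu(h\ne s)\le t\}$.

Two operations will be used repeatedly. Running weighted procedures in succession and multiplying their weights composes their signed laws. To realize a linear combination with coefficients $c_j$, we run procedure $j$ with probability proportional to $|c_j|$, and multiply its weight by $\operatorname{sign}(c_j)\sum_l|c_l|$.

Our learner is first described through *search queries*. A search query names a set $A\subseteq\mathcal X$ and a length $n'$. It scans $n'$ fresh examples and returns the position and value of the first one whose input lies in $A$, or reports that there is none. If a fresh sample has $j$ examples in $A$, listing them takes at most $j+1$ queries.

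### 2.2 Bounds

The first result concerns one domain.

**Theorem 1.** *Fix $d$, $m$ and $\alpha\in(0,1/2)$. Let $N$ be sufficiently large, let $1\le Q\le N$, and put $\epsilon=N^\alpha/(NQ)$. There is a weighted learner that uses at most $N/2$ examples, satisfies $|W|\le e^{Q/4}$, and has the following property. For every $P\in\mathcal P(\mathcal H,m)$, its signed law is within $\epsilon$ of a probability distribution on $\mathcal B(\epsilon)$. If $Q<N^{2\alpha/3}$, one can take $W=1$.*

**Proof.** Suppose $Q<N^{2\alpha/3}$. By Lemma 6, empirical risk minimization (ERM) returns a classifier in $\mathcal B(O(\ln N/N))\subseteq\mathcal B(\epsilon)$ with probability at least $1-N^{-3}$. This suffices.

Otherwise, set
$$L_0=\lceil100/\alpha\rceil,\qquad K=\lceil\epsilon^{-1/L_0}\rceil,\qquad\lambda=\ln(1/\epsilon),\qquad\rho=e^{-\lambda^3}.$$
Since $N^{-2}\le\epsilon\le N^{-1/2}$, we have $K^6\le N^{\alpha/4}$ for large $N$.

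Start from any classifier, and apply the stage of Lemma 10 with $t_j=(3/4)^j$ for $j=0,1,\dots$, as long as $t_j>\epsilon$. Let $\delta_j$ be the distance from the signed law after $j$ stages to the probability distributions on $\mathcal B(t_j)$. Then $\delta_0=0$. Split this signed law into such a distribution and a remainder. Lemma 10(b) applies to the first part and Lemma 10(a) to the second, so
$$\delta_{j+1}\le\epsilon^{-c}(\rho+\delta_j).$$
There are $O(\lambda)$ stages. Hence the final distance is at most $\rho\,e^{O(\lambda^2)}<\epsilon/2$.

The whole procedure makes $O(\lambda^4K^4)\le K^5$ search queries, and its weight is bounded by $e^{O(\lambda^5)}$. Apply Lemma 11 with $b=\lceil N/Q\rceil$, which is allowed because $b\epsilon\le2N^\alpha/Q^2\le1$. The signed law changes by at most $\epsilon/2$. The number of examples used is at most
$$K^6\sqrt{b/\epsilon}\le\sqrt2\,N^{1-\alpha/4}\le N/2.$$
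Finally, $\ln|W|\le K^6/\sqrt{b\epsilon}\le QN^{-\alpha/4}\le Q/4$. ∎

**Remarks.** (a) A single output $\hat h$ need not be accurate. Inaccurate outputs cancel in expectation, and averaging over domains realizes this cancellation.

(b) Each stage guesses a few points where the current classifier differs from $s$, and uses them to propose a correction. Useful guesses are rare, so they need large weights. The difficulty is to normalize these weights almost exactly, because later stages amplify any error. We link mutually consistent proposals in a symmetric matrix with boundedly many large eigenvalues. Inclusion–exclusion over those eigenvalues then stops at a bounded order.

In the rest of Section 2, let
$$Q=\min\{N,\lceil\ln(eE)\rceil\}.$$

**Theorem 2 (Estimation Bound).** *For every $\alpha>0$ there is $C=C(d,m,\alpha)$ such that, for all $E$ and $N$,*
$$\mathfrak M(E,N)\le\frac1{\sqrt{EN}}+\frac{CN^\alpha}{NQ}.$$

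**Proof.** We may assume that $\alpha<1/2$ and, by enlarging $C$, that $N$ is large. In domain $i$, compute $(W_i,\hat h_i)$ from Theorem 1. Let $\hat R_i$ be the error of $\hat h_i$ on $\lceil N/2\rceil$ unused examples, and put $\hat R=E^{-1}\sum_iW_i\hat R_i$. By Theorem 1 and (2),
$$|\mathbb E[W_i\hat R_i]-R_{P_i}(s_i)|\le2\epsilon.$$

If $Q<N^{2\alpha/3}$, all weights equal one. The nonnegative excess risks of the $\hat h_i$ have mean at most $2\epsilon$. Given the $\hat h_i$, the variance of $\hat R$ is at most $1/(2EN)$. The bound follows.

Otherwise, the standard deviation of $\hat R$ is at most $e^{Q/4}/\sqrt E$. Since $E\ge e^{Q-2}$, this is at most $e^{1-Q/4}$, which is at most $N^{-2}\le\epsilon$ for large $N$. ∎

**Remarks.** (a) The pooled empirical risks are within $O(\sqrt{d/(EN)})$ of their means, uniformly over $\mathcal H$ and in expectation. With this extra term, Theorem 2 estimates $\bar\ell(h)$ for all $h\in\mathcal H$ at once, including the pooled ERM.

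(b) The proof applies to the average of $\mathbb E_{P_i}g(X,Y,s_i(X))$ for any $g$ with values in $[0,1]$. In particular, it estimates the average of the laws $P_{(s_i(X),Y)}$ that appear in Zheng's generalization bounds.

**Theorem 3 (Learning Bound).** *For every $\alpha>0$ there is $C=C(d,m,\alpha)$ such that, for all $E$ and $N$,*
$$\mathfrak L(E,N)\le C\Big(\frac1{\sqrt{EN}}+\frac{N^\alpha}{NQ}\Big).$$

**Proof.** Use the same $(W_i,\hat h_i)$. Let $\hat\mu_i$ be the empirical distribution of unused inputs from domain $i$. We take $\lceil N/2\rceil$ such inputs if $Q<N^{2\alpha/3}$, and one otherwise. Return a minimizer over $\mathcal H$ of
$$\widehat{\operatorname{dis}}(h)=\frac1E\sum_iW_i\,\hat\mu_i(h\ne\hat h_i).$$
Its excess is at most $2\sup_{\mathcal H}|\widehat{\operatorname{dis}}-\operatorname{dis}|$. To bound this, we use symmetrization, contraction, and the bound $O(\sqrt{d/n})$ on the Rademacher average of a VC class on $n$ points (Boucheron et al., 2005, Section 3). These require independence but not identical distributions.

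In the first case, condition on the $\hat h_i$. The expected supremum is at most $O(\sqrt{d/(EN)})+2\epsilon$. In the second case, $|\mathbb E\widehat{\operatorname{dis}}(h)-\operatorname{dis}(h)|\le2\epsilon$ for every $h$. The expected uniform deviation from the mean is $O(e^{Q/4}\sqrt{d/E})=O(\epsilon)$. ∎

**Remarks.** Pooled ERM is inconsistent for this problem. At each input, it weights the vote of domain $i$ by the unknown margin $|2\eta_i-1|$.

### 2.3 Tightness of the Bounds

**Theorem 4.** *Let $|\mathcal H|\ge3$. There are $c>0$ and $E_0$, depending only on $m$, such that*
$$\mathfrak M(E,N)\ge c\Big(\frac1{\sqrt{EN}}+\frac1{NQ}\Big)\quad\text{for all }E,N,\qquad\mathfrak L(E,N)\ge\frac c{NQ}\quad\text{for }E\ge E_0.$$

**Proof.** For the term $(EN)^{-1/2}$, let all domains be the same distribution, supported on one input. The task is then to estimate a Bernoulli parameter in $[0,(1-m)/2]$ from $EN$ trials, and the usual two-point bound applies.

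Since $|\mathcal H|\ge3$, two members of $\mathcal H$ share a label $y_0$ at some $x_0$ and differ at some $x_1$. Put
$$\Lambda=\frac Q{8eN},\qquad a=\frac\Lambda{4Q^2},\qquad\tau=\frac{1-m}{1+m}\,a.$$
Thus $\tau$ has order $1/(NQ)$. For $u\in\{0\}\cup[a,\Lambda]$, let $P_u$ put mass $\tau$ on $(x_1,1)$, mass $u$ on $(x_1,0)$, and the rest on $(x_0,y_0)$. Then $P_u\in\mathcal P(\mathcal H,m)$, and its Bayes risk is $\tau\mathbf 1\{u>0\}$.

Draw the domains independently using either prior $\Pi_0$ or prior $\Pi_1$ of Lemma 12. The measure $P_u^{\otimes N}$ is a polynomial in $u$ whose $j$-th coefficient has $\ell_1$ norm at most $\binom Nj2^j$. The priors share $Q$ moments, so the two laws of one domain's sample differ in $\ell_1$ by at most
$$\sum_{j=Q+1}^N\binom Nj(2\Lambda)^j\le\sum_{j=Q+1}^N4^{-j}\le\frac1{3E}.$$
The last step holds because either $Q=N$ or $4^{-Q}\le1/E$. The two laws of the whole data set therefore have total variation distance at most $1/6$.

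We may clip an estimator to $[0,\tau]$. Its means under the two priors then differ by at most $\tau/6$. The means of $\bar R$ differ by $p\tau$, where $p=\Pi_1(\{0\})\ge2/3$. Hence $\mathfrak M\ge\tau/4$.

For $\mathfrak L$, replace each domain independently, with probability $1/2$, by a fixed noise-free domain. That domain puts mass $\mathbb Eu+(1-p)\tau$ on $(x_1,1)$ and the rest on $(x_0,y_0)$. Here $\mathbb Eu$ is the same under both priors, so the total variation bound persists.

Let $Z_i=\mu_i(x_1)(1-2s_i(x_1))$. The average $\bar Z$ is the increase in $\operatorname{dis}$ from predicting $1$ instead of $0$ at $x_1$. Its mean is $p\tau/2$ under $\Pi_0$ and $-p\tau/2$ under $\Pi_1$. Since $|Z_i|\le2\Lambda$ and $\Lambda/\tau=O(Q^2)$, for $E\ge E_0$ we have
$$\mathbb E|\bar Z-\mathbb E\bar Z|\le2\Lambda/\sqrt E\le\tau/30.$$
The expected excesses of any learner under the two priors thus sum to at least $\frac\tau3\cdot\frac56-\frac\tau{15}\ge\frac\tau5$. ∎

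Let $N^*(E,\epsilon)$ be the least $N$ with $\mathfrak M(E,N)\le\epsilon$. Solving Theorems 2 and 4 for $N$ gives the criterion
$$N^*(E,\epsilon)=\epsilon^{-o(1)}\Big(\frac1{\epsilon^2E}+\frac1{\epsilon\ln(eE)}+\frac1{\sqrt\epsilon}\Big).\tag{3}$$
Here $d$ and $m$ are fixed, and the $o(1)$ tends to zero with $\epsilon$, uniformly in $E$ and in the class. Compared with (1), the intercept $1/\epsilon$ is replaced by **an inverse logarithmic term and an intercept $\epsilon^{-1/2}$**.

In one domain, the fast rate needs only the first inequality of (2), with $s$ the best classifier in $\mathcal H$. That inequality is not enough for (3).

**Theorem 5.** *For every $\alpha>0$ there are a VC class $\mathcal H$, a family of domains with deterministic labels, and $c>0$ with the following properties. In each domain, a risk minimizer $s\in\mathcal H$ satisfies $R_P(h)-R_P(s)\ge\frac13\mu(h\ne s)$ for all $h\in\mathcal H$. For all $E$ and $N$, every estimator of $E^{-1}\sum_i\min_{\mathcal H}R_{P_i}$ has worst-case expected error at least $cN^{-1-\alpha}$.*

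**Proof.** Sherstov (2022) proves the following. For every $\delta>0$ there is a constant $w$ such that, for every $n$, some DNF formula $f:\{0,1\}^n\to\{0,1\}$ of width at most $w$ requires degree $\Omega(n^{1-\delta})$ for pointwise approximation within $1/3$. We can therefore choose $n=O(N^{1+\alpha})$ so that degree $N$ does not suffice. By linear programming duality, there are two priors on $\{0,1\}^n$ that agree on all polynomials of degree at most $N$, while their means of $f$ differ by more than $2/3$.

Take the inputs $x_0$, $x_1$ and $(j,b)\in[n]\times\{0,1\}$. For $y\in\{0,1\}^n$, let $P_y$ give mass $1/(2n)$ to each $(j,y_j)$, mass $1/(4n)$ to $x_1$, and the rest to $x_0$. Only $x_1$ has label $1$.

The class contains the zero classifier and one classifier for each term of $f$. The latter equals $1$ exactly at $x_1$ and at those $(j,b)$ for which $y_j=b$ falsifies a literal of the term. Take the disjoint union of these constructions over $n$. Every classifier equals $1$ on at most $w+1$ points, so the VC dimension is at most $w+1$.

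The zero classifier has risk $1/(4n)$, and a term with $v$ falsified literals has risk $v/(2n)$. The minimal risk is thus $(1-f(y))/(4n)$. If $f(y)=1$, excess risk equals disagreement. If $f(y)=0$, their ratio is $(2v-1)/(2v+1)\ge1/3$.

Finally, $P_y^{\otimes N}$ has degree at most $N$ in $y$. The two priors give the same law of the data for every $E$, while the means of the target differ by more than $1/(6n)$. ∎

### 2.4 Discussion

**(1) On the original bound.** Theorem 1 of Zheng (2026) states that the empirical relative loss of pooled ERM tends to zero. Its proof bounds the pooled minimum by the average of the domain-wise minima, but that inequality holds in the opposite direction. Two noise-free domains with opposite labels at one common input give every classifier relative loss $1/2$. This is why we study the cost of determining the relative loss. None of our proofs uses that theorem.

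**(2) Reading the criterion.** With polynomially many domains, Theorem 4 confirms the order $1/\epsilon$ in (1), up to a logarithm. A polynomial saving in $N$ requires exponentially many domains. Once $\ln E$ reaches about $\epsilon^{-1/2}$, further domains no longer improve the exponent.

**(3) Limitations.** The upper and lower bounds differ by $N^{o(1)}$. The constant $C(d,m,\alpha)$ is extremely large, and we do not determine the optimal dependence on $d$ or $m$. The learner is not computationally efficient. We also assume Massart's pointwise condition, which is stronger than the margin inequality displayed in Zheng (2026).

## 3 Related Works

**Theoretical Bounds:** Massart and Nédélec (2006) prove the single-domain rate behind (1). Applying it domain by domain gives the best earlier bound known to us for our problems over general VC classes. Garg et al. (2021) remove label noise by learning each domain separately, with a shared target concept. Dwork et al. (2025) characterize the number of domains needed, given enough samples for uniform convergence in each.

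Smaller per-task samples are known to suffice without noise. Yang et al. (2013) identify a prior over a VC class from $d$ examples per task under a common marginal. Aliakbarpour et al. (2024) and Alon et al. (2024) give conditions for realizable metalearning with boundedly many examples per task. Theorems 1–3 allow noise, unrelated marginals and every VC class.

**Estimation Methods:** Polynomial approximation yields logarithmic gains for nonsmooth functionals (Cai and Low, 2011; Jiao et al., 2018), and improves the estimation of populations of coins (Tian et al., 2017; Vinayak et al., 2019). Those problems separate into low-dimensional coordinates, which the Bayes risk over a general VC class does not do in a useful way. Our lower bound adapts the support-size argument of Wu and Yang (2019).

Several ideas in the upper bound come from elsewhere. The approximation of powers is due to Newman and Rivlin (1976), and we use the proof of Sachdeva and Vishnoi (2014). Its use here parallels the quantum speedups of Lin and Lin (2016). Amplifying eigenvalues before taking a trace follows Marriott and Watrous (2005). The use of elementary symmetric functions is suggested by the antisymmetric witnesses of Jain et al. (2012). The notion of a container determined by a few points comes from Balogh et al. (2015) and Saxton and Thomason (2015), although Lemma 7 uses a different construction.

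## 4 Conclusion

When every domain has its own Bayes classifier in a VC class and satisfies Massart's condition, the per-domain sample size does have an irreducible intercept. For both problems studied here it is $\epsilon^{-1/2-o(1)}$, essentially the square root of the cost of learning one domain. It remains open whether the factor $\epsilon^{-o(1)}$ can be made polylogarithmic, and whether the dependence on $d$ can be made polynomial.

## Appendix A

### A.1 Lemmas

Fix an integer $L_0\ge1$, and set
$$K=\lceil\epsilon^{-1/L_0}\rceil,\quad\lambda=\ln(1/\epsilon),\quad\rho=e^{-\lambda^3},\quad r=dL_0(L_0+2)+L_0,\quad k_0=2^{100r^{L_0}}.$$
Asymptotic notation refers to $\epsilon\to0$, and $\epsilon$ is assumed sufficiently small. Implicit constants depend only on $d$, $m$ and $L_0$. All search queries have length at most $n=\lceil\lambda^4/\epsilon\rceil$.

In Lemmas 6–10, fix $P\in\mathcal P(\mathcal H,m)$, an arbitrary classifier $h$, and a scale $t\in[\epsilon,1]$. Let
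$$D=\{x:h(x)\ne s(x)\},\qquad\mathcal D=\big\{\{x:h(x)\ne h'(x)\}:h'\in\mathcal H\big\}.$$
The family $\mathcal D$ is known, has VC dimension $d$, and contains the unknown set $D$. Write $h\oplus B$ for $h$ with its labels flipped on $B$. For a tuple $T$, the notation $T\subseteq B$ means that all its entries lie in $B$.

**Lemma 6 (Local ERM).** *Fix $U\subseteq\mathcal X$ and $\rho'\in(0,1)$, and draw $n'$ examples. Let $B$ minimize the empirical error of $h\oplus B$ over $\{D'\cap U:D'\in\mathcal D\}$. Put $\xi=C_0(d\ln(en')+\ln(1/\rho'))/n'$ for a suitable absolute constant $C_0$. With probability at least $1-\rho'$,*
$$\mu\big(B\triangle(D\cap U)\big)\le16\xi/m^2\qquad\text{and}\qquad|\hat\mu(B)-\mu(B)|\le\sqrt{\mu(B)\xi}+\xi.$$
*The set $B$ can be computed from the examples in $U$ alone.*

**Proof.** We use the relative VC inequality (Boucheron et al., 2005, Theorem 5.1). For a family of events of VC dimension at most $d$, it gives $|\hat P(A)-P(A)|\le\sqrt{P(A)\xi}+\xi$ for all members $A$, with probability at least $1-\rho'/3$.

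Write $\Delta=B\triangle(D\cap U)$. Apply the inequality to the three families of events $\{X\in B\}$, $\{X\in\Delta,\,Y=s(X)\}$ and $\{X\in\Delta,\,Y\ne s(X)\}$. For the minimizer, the second event is empirically no more frequent than the third. Its true probability exceeds that of the third by at least $m\mu(\Delta)$. Hence $m\mu(\Delta)\le2\sqrt{\mu(\Delta)\xi}+2\xi$, which gives the first bound. All candidates agree outside $U$, which proves the last statement. ∎

We next build a small set that is likely to contain most of $D$, starting from a few points of $D$. Let $L$ be the largest positive integer with $K^{L+2}\le1/t$, or $L=0$ if there is none. Then $L\le L_0$ and $K^{-L}\le K^3t$. For $1\le i\le L$, take independent samples $S_i^+$ and $S_i^-$ from $\mu$, of sizes $K^i$ and $K^{i+1}$. Sample points are counted with multiplicity.

A *chain of length $i$* for a tuple $T$ is a sequence $\mathcal X=F_0\supseteq F_1\supseteq\dots\supseteq F_i\supseteq T$ such that, for $1\le j\le i$,
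$$F_j=F_{j-1}\cap D_j\text{ for some }D_j\in\mathcal D,\qquad F_j\cap S_j^-=\emptyset.$$
The chain of length zero is *best*. A chain of length $i\ge1$ is best if it extends a best chain of length $i-1$ and maximizes $|F_i\cap S_i^+|$ among all such extensions. Let $U_i(T)$ be the union of the sets $F_i$ over all best chains of length $i$. It is empty if there are none. The *container* of $T$ is $U(T)=U_L(T)$.

The best chains of length $i$ depend on $S_i^\pm$ only through their points in $U_{i-1}(T)$. We list only these points, using search queries.

**Lemma 7 (Containers).**

*(a) For every fixed $T$ and $0\le i\le L$, we have $\mathbb E\mu(U_i(T))\le(r+2)K^{-i}$.*

*(b) If $0<\mu(D)\le t$, there is $k\in[k_0]$ such that independent $T,T'\sim\mu(\cdot\mid D)^{\otimes k}$ satisfy $\Pr[T'\not\subseteq U(T)]\le0.01+o(1)$.*

**Proof.** Let $\mathcal E_i$ be the event that some intersection of $i$ members of $\mathcal D$ misses $S_i^-$ and contains at least $r$ points of $S_i^+$. Condition on the pooled sample, which is split uniformly at random into $S_i^+$ and $S_i^-$. By Sauer's lemma, these intersections have at most $(2K^{i+1}+1)^{di}\le K^{di(i+2)}$ traces on it. A trace with at least $r$ points falls entirely in $S_i^+$ with probability at most $K^{-r}$. Thus $\Pr[\mathcal E_i]\le K^{-L_0}$.

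(a) The case $i=0$ is trivial. For $i\ge1$, condition on all samples except $S_i^+$. This fixes the family $\mathcal F$ of sets $F_i$ that extend a best chain of length $i-1$. Put $f(S)=\max_{F\in\mathcal F}|F\cap S|$, with $f=0$ if $\mathcal F$ is empty.

A fresh point $x$ lies in $U_i(T)$ exactly when adding it to $S_i^+$ increases $f$. In any sample $S$, at most $f(S)$ points decrease $f$ when removed, since each such point belongs to every maximizer. By exchangeability,
$$\mathbb E\mu(U_i(T))\le\frac{\mathbb Ef(S_i^+)+1}{K^i+1}\le\frac{r+K^i\Pr[\mathcal E_i]+1}{K^i}\le\frac{r+2}{K^i}.$$

(b) The case $L=0$ is trivial. Otherwise, $D$ meets some $S_i^-$ with probability at most $2K^{L+1}t\le2/K$. So with probability $1-o(1)$, the set $D$ misses every $S_i^-$ and no $\mathcal E_i$ occurs. Work on this event.

For $T\subseteq D$, every chain can be extended by intersecting with $D$. The best chains of length $L$ therefore exist, and they are exactly the chains whose score $(|F_i\cap S_i^+|)_{i=1}^L$ is lexicographically largest. There are at most $r^{L_0}$ possible scores.

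Adding points of $D$ to $T$ only removes chains, so the best score cannot increase. If it stays the same, a best chain for the longer tuple is also best for $T$. In that case all the added points lie in $U(T)$.

Now take an i.i.d. sequence from $\mu(\cdot\mid D)$, and consider its prefixes of lengths $1,2,4,\dots,k_0$. The best score changes in at most $r^{L_0}$ of these $100r^{L_0}$ doublings. Hence, for some fixed doubling from $k$ to $2k$, the probability that our event holds and the score changes is at most $0.01$. Take $T$ and $T'$ to be the two halves of that prefix. ∎

For $k\in[k_0]$, a *proposal* is a pair $(T,B)$ generated as follows.

1. Draw $T\sim\mu^{\otimes k}$, and compute $U(T)$ from fresh samples.
2. Take $\lceil\lambda^4/t\rceil$ fresh examples, list those in $U(T)$, and compute $B$ as in Lemma 6.
3. Replace $B$ by $\emptyset$ unless $t/2\le\hat\mu(B)\le3t/2$.

If this would take more than $K^4$ queries, stop and set $B=\emptyset$. Call the proposal *sound* if $B=\emptyset$, or if
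$$t/3\le\mu(B)\le2t\qquad\text{and}\qquad\mu(B\setminus D)\le t/\sqrt\lambda.$$

**Lemma 8 (Proposals).**

*(a) A proposal is sound with probability at least $1-\rho$, whatever the value of $\mu(D)$.*

*(b) Suppose $3t/4\le\mu(D)\le t$. For some $k\in[k_0]$, two independent proposals $(T,B)$ and $(T',B')$ satisfy*
$$\Pr[\,T'\subseteq B\text{ and }T\subseteq B'\mid T,T'\subseteq D\,]\ge0.8.$$

**Proof.** Condition on $T$ and $U(T)$, and apply Lemma 6 with $\rho'=\rho$. Then $\xi=O(t/\lambda)$. Together with the test in step 3, this proves (a).

For (b), take $k$ from Lemma 7(b) and condition on $T,T'\subseteq D$. By Lemma 7(a), the expected number of queries needed is
$$O(K^2)+O(\lambda^4t^{-1}K^{-L})=O(\lambda^4K^3).$$
So the limit $K^4$ is exceeded with probability $o(1)$.

We have $T'\subseteq U(T)$ except with probability $0.01+o(1)$. The same bound holds for $\mathbb E[1-\mu(U(T)\mid D)]$. By Markov's inequality, $\mu(U(T)\mid D)\ge3/4$ except with probability $0.04+o(1)$. In that case $9t/16\le\mu(D\cap U(T))\le t$. On the event of Lemma 6, the set $B$ then passes step 3 and misses only $O(t/\lambda)$ of the mass of $D\cap U(T)$.

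Thus $\Pr[T'\not\subseteq B]\le0.05+o(1)\le0.1$. Symmetry and a union bound complete the proof. ∎

Let $\Omega_k$ be the countable set of proposals of size $k$ that have positive probability. Let $\Omega$ be the disjoint union of $\Omega_1,\dots,\Omega_{k_0}$, and write $\nu(\omega)$ for the probability of $\omega$ within its own $\Omega_k$. Two proposals $\omega=(T,B)$ and $\omega'=(T',B')$ in the same $\Omega_k$ are *linked* if $T'\subseteq B$ and $T\subseteq B'$. Define a symmetric matrix, acting on $\ell_2(\Omega)$, by
$$G(\omega,\omega')=t^{-k}\sqrt{\nu(\omega)\nu(\omega')}\quad\text{for linked }\omega,\omega'\in\Omega_k,$$
and by zero elsewhere. Rows with $B=\emptyset$ vanish, and
$$G^2(\omega,\omega)\le t^{-2k_0}\nu(\omega),\qquad\|G\|_F^2\le k_0t^{-2k_0}.\tag{4}$$
In particular, $G$ is Hilbert–Schmidt. Define the constants
$$\Gamma=2^{k_0}+1,\qquad\gamma=\tfrac12(3/4)^{k_0},\qquad J=\lceil16k_0/\gamma^2\rceil.$$

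**Lemma 9 (Spectrum).**

*(a) We always have $\|G\|\le\Gamma$.*

*(b) If $\mu(D)\le t$, at most $J$ eigenvalues of $G$, counted with multiplicity, have absolute value at least $\gamma/2$.*

*(c) If $3t/4\le\mu(D)\le t$, then $\|G\|\ge\gamma$.*

**Proof.** We use Schur's test. If a nonnegative matrix $A$ satisfies $A\sqrt\nu\le a\sqrt\nu$ and $A^\top\sqrt\nu\le a'\sqrt\nu$ entrywise, then $\|A\|\le\sqrt{aa'}$.

(a) Obtain $G_0$ from $G$ by zeroing the rows and columns of unsound proposals. By (4) and Lemma 8(a), $\|G-G_0\|_F^2\le2k_0t^{-2k_0}\rho=o(1)$. For a sound $\omega=(T,B)\in\Omega_k$,
$$(G_0\sqrt\nu)(\omega)\le t^{-k}\mu(B)^k\sqrt{\nu(\omega)}\le2^{k_0}\sqrt{\nu(\omega)}.$$
Hence $\|G_0\|\le2^{k_0}$, and (a) follows.

(b) Let $\Pi$ be the coordinate projection onto the proposals with $T\subseteq D$. For a sound $\omega=(T,B)\in\Omega_k$,
$$\big(G_0(I-\Pi)\sqrt\nu\big)(\omega)\le t^{-k}k\,\mu(B\setminus D)\,\mu(B)^{k-1}\sqrt{\nu(\omega)}\le\frac{k_02^{k_0}}{\sqrt\lambda}\sqrt{\nu(\omega)}.$$
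The transposed matrix satisfies the bound $2^{k_0}$ from (a). So $\|G_0(I-\Pi)\|=o(1)$, and by symmetry $\|G-\Pi G_0\Pi\|=o(1)$. Moreover,
$$\|\Pi G_0\Pi\|_F^2\le\sum_{k\le k_0}(\mu(D)/t)^{2k}\le k_0.$$
Thus $\Pi G_0\Pi$ has at most $J$ singular values of size at least $\gamma/4$. Weyl's inequality gives (b).

(c) Take $k$ from Lemma 8(b). Let $v=\sqrt\nu$ on the proposals in $\Omega_k$ with $T\subseteq D$, and $v=0$ elsewhere. Then $\|v\|^2=\mu(D)^k$ and $v^\top Gv\ge0.8\,t^{-k}\mu(D)^{2k}$. The Rayleigh quotient is at least $0.8\,(3/4)^k\ge\gamma$. ∎

**Lemma 10 (One Stage).** *There are a constant $c$ and a weighted procedure that, given $h$ and $t$, makes $O(\lambda^3K^4)$ search queries and outputs a classifier with weight bounded by $e^{O(\lambda^4)}$. Its signed law has the following properties.*

*(a) Its $\ell_1$ norm is at most $\epsilon^{-c}$, for every $h$.*

*(b) If $h\in\mathcal B(t)$, it is within $\rho\epsilon^{-c}$ of a probability distribution on $\mathcal B(3t/4)$.*

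**Proof.** *The signed law.* Let $M=\lceil8\Gamma^4\lambda^3/\gamma^4\rceil$. For $|x|\le\Gamma$, define
$$\phi(x)=\Pr\Big[\operatorname{Bin}\big(M,x^2/\Gamma^2\big)\ge\frac{M\gamma^2}{2\Gamma^2}\Big]^2.$$
This is an even polynomial of degree at most $4M$ with $\phi(0)=0$. The absolute values of its coefficients sum to at most $9^M$. The inequalities of Markov and Hoeffding give
$$0\le\phi(x)\le\min\Big\{1,\frac{2x^2}{\gamma^2}\Big\},\qquad\phi(x)\le\frac{2\rho x^2}{\gamma^2}\ \text{ if }|x|\le\frac\gamma2,\qquad\phi(x)\ge1-2\rho\ \text{ if }|x|\ge\gamma.\tag{5}$$

Let $(v_i)$ be an orthonormal eigenbasis of $G$, with eigenvalues $g_i$. By Lemma 9(a), (5) applies to every $g_i$. Put $\pi_i=\phi(g_i)$. Let $e_j$ be the $j$-th elementary symmetric function, and let $\pi_{-i}$ be $\pi$ without its $i$-th entry. Define
$$c_i=\sum_{j=0}^J\frac{(-1)^j}{j+1}\,e_j(\pi_{-i}),\qquad w(\omega)=\sum_i\pi_ic_i\,v_i(\omega)^2.$$
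Our signed law assigns $w(\omega)$ to $h\oplus B$ for each $\omega=(T,B)$, and assigns $1-\sum_\omega w(\omega)$ to $h$.

*Implementation.* Let $a\ge2$. Choose $k\in[k_0]$ uniformly, and generate $a$ independent proposals of size $k$. Output the first, with weight $k_0t^{-ka}$ if all cyclically consecutive pairs are linked, and with weight zero otherwise. The signed law of this output is $\omega\mapsto G^a(\omega,\omega)$, and the mean weight is $\operatorname{tr}G^a$.

Since $e_j(\pi_{-i})=\sum_{l=0}^j(-\pi_i)^le_{j-l}(\pi)$, we have
$$w(\omega)=\sum_{j=0}^J\sum_{l=0}^j\frac{(-1)^{j+l}}{j+1}\,e_{j-l}(\pi)\,\big[\phi(G)^{l+1}\big](\omega,\omega).$$
By Newton's identities, each $e_j(\pi)$ is a fixed polynomial in $\operatorname{tr}\phi(G),\dots,\operatorname{tr}\phi(G)^j$. So $w(\omega)$ is a linear combination of products $G^{a_0}(\omega,\omega)\prod_l\operatorname{tr}G^{a_l}$. In each product, all exponents are at least two and their sum is $O(\lambda^3)$. The coefficients do not depend on $P$, and their absolute values sum to at most $e^{O(\lambda^3)}$. The two operations of Section 2.1 now realize the signed law, with $O(\lambda^3)$ proposals and weight bounded by $e^{O(\lambda^4)}$.

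*Part (a).* By (4) and (5), $\|\pi\|_1\le\epsilon^{-O(1)}$. Since $J$ is a constant, $|c_i|\le\sum_{j\le J}\|\pi\|_1^j\le\epsilon^{-O(1)}$. Therefore
$$|w(\omega)|\le\epsilon^{-O(1)}G^2(\omega,\omega)\le\epsilon^{-O(1)}\nu(\omega).\tag{6}$$
Summing over $\omega$ proves (a).

*Part (b).* Obtain $\bar\pi$ from $\pi$ by zeroing the entries with $|g_i|<\gamma/2$. Define $\bar c_i$ and $\bar w$ from $\bar\pi$ by the same formulas. By (4) and (5), $\|\pi-\bar\pi\|_1\le\rho\epsilon^{-O(1)}$. Using $0\le\bar\pi\le\pi$ and $\sum_i\pi_ie_j(\pi_{-i})=(j+1)e_{j+1}(\pi)$, we obtain
$$\|w-\bar w\|_1\le\sum_{j=0}^J\big(e_{j+1}(\pi)-e_{j+1}(\bar\pi)\big)\le\|\pi-\bar\pi\|_1\sum_{j=0}^J\|\pi\|_1^j\le\rho\epsilon^{-O(1)}.$$

By Lemma 9(b), $\bar\pi$ has at most $J$ nonzero entries. The truncation at order $J$ thus omits nothing, and
$$\bar c_i=\int_0^1\prod_{l\ne i}(1-u\bar\pi_l)\,du\ge0,\qquad\sum_\omega\bar w(\omega)=\sum_i\bar\pi_i\bar c_i=1-\prod_l(1-\bar\pi_l).$$
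Hence $\bar w$, together with mass $\prod_l(1-\bar\pi_l)$ on $h$, defines a probability distribution. It remains to check that almost all its mass lies in $\mathcal B(3t/4)$.

By (6), $w$ vanishes on proposals with $B=\emptyset$. By (6) and Lemma 8(a), its absolute mass on unsound proposals is at most $\rho\epsilon^{-O(1)}$. So $\bar w$ gives these two kinds of proposal total mass at most $\rho\epsilon^{-O(1)}$. Every other proposal satisfies
$$\mu(h\oplus B\ne s)=\mu(D)-\mu(B)+2\mu(B\setminus D)\le t-\frac t3+\frac{2t}{\sqrt\lambda}\le\frac{3t}4.$$
Finally, consider the mass left on $h$. If $\mu(D)\le3t/4$, then $h\in\mathcal B(3t/4)$ already. Otherwise, Lemma 9(c) and (5) give some $\bar\pi_l\ge1-2\rho$, so this mass is at most $2\rho$. Moving all the exceptional mass to $s$ proves (b). ∎

**Lemma 11 (Simulating Search Queries).** *Consider a weighted procedure that, for every sequence of replies, makes at most $K^5$ search queries and has weight bounded by $e^{O(\lambda^5)}$. For every integer $1\le b\le1/\epsilon$, its signed law can be reproduced within $\epsilon/2$ from at most $K^6\sqrt{b/\epsilon}$ ordinary examples, with $\ln|W|\le K^6/\sqrt{b\epsilon}$.*

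**Proof.** Consider a query with set $A$ and length $n'\le n$, and put $u=\mu(A)$. We first estimate $(1-u)^i$ for $0\le i\le n$. Write $i=bj+l$ with $0\le l<b$, and let $v=(1-u)^b$.

Let $\mathcal T_a$ denote the Chebyshev polynomials, and let $Z_j$ be a sum of $j$ independent uniform signs. The Chebyshev recurrence gives $v^j=\mathbb E\,\mathcal T_{|Z_j|}(v)$. Discard the terms with $|Z_j|>\Delta$, where $\Delta=\lceil2\lambda^3\sqrt{n/b}\rceil$. Since $j\le n/b$ and $|\mathcal T_a(v)|\le1$, Hoeffding's inequality bounds the error by $e^{-\lambda^6}$.

The remaining polynomial in $v$ has degree at most $\Delta$, and the absolute values of its coefficients sum to at most $3^\Delta$. Each product $(1-u)^lv^a$ is the probability that $l+ba$ fresh inputs all miss $A$. So fewer than $b(\Delta+1)$ examples give an estimate $V_i$ with
$$|V_i|\le3^\Delta,\qquad|\mathbb EV_i-(1-u)^i|\le e^{-\lambda^6}.$$

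To simulate the query, choose $i\in\{0,\dots,n'\}$ uniformly. If $i<n'$, draw one more example $(x,y)$ and report it at position $i+1$, with weight $(n'+1)V_i\mathbf 1\{x\in A\}$. If $i=n'$, report that there is none, with weight $(n'+1)V_{n'}$. Stop if the weight is zero.

The true probabilities of these replies are $(1-u)^iP(x,y)\mathbf 1\{x\in A\}$ and $(1-u)^{n'}$. The signed law of the simulated reply is therefore within $\zeta=(n+1)e^{-\lambda^6}$ of the true law. Over at most $K^5$ adaptive queries, the signed law of the output changes by at most
$$e^{O(\lambda^5)}\big((1+\zeta)^{K^5}-1\big)\le\epsilon/2.$$

The simulation uses at most $K^5b(\Delta+1)$ examples, and $\ln|W|\le O(\lambda^5)+K^5(\ln(n+1)+2\Delta)$. The stated bounds follow because $\Delta=O(\lambda^5/\sqrt{b\epsilon})$, $b\epsilon\le1$ and $\lambda^5=o(K)$. ∎

**Lemma 12 (Matching Moments).** *Let $Q\ge1$ be an integer, let $\Lambda>0$, and put $a=\Lambda/(4Q^2)$. There are distributions $\Pi_0$ on $[a,\Lambda]$ and $\Pi_1$ on $\{0\}\cup[a,\Lambda]$ that have the same first $Q$ moments and satisfy $\Pi_1(\{0\})\ge2/3$.*

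**Proof.** Let $u_0,\dots,u_Q$ be the extremal points of the degree-$Q$ Chebyshev polynomial of $[a,\Lambda]$. Lagrange interpolation gives coefficients $c_j$ such that $f(0)=\sum_jc_jf(u_j)$ for every polynomial $f$ of degree at most $Q$. They sum to one and alternate in sign. Applying the identity to the Chebyshev polynomial gives
$$S:=\sum_j|c_j|=\mathcal T_Q\Big(\frac{\Lambda+a}{\Lambda-a}\Big)=\cosh\Big(2Q\operatorname{artanh}\frac1{2Q}\Big)\le\cosh(1.1)<2.$$
Take
$$\Pi_0=\frac2{1+S}\sum_{c_j>0}c_j\delta_{u_j},\qquad\Pi_1=\frac2{1+S}\Big(\delta_0+\sum_{c_j<0}|c_j|\delta_{u_j}\Big).$$
Both have total mass one, and the interpolation identity shows that their first $Q$ moments agree. ∎

## References

- M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.
- Y. Alon, S. Hanneke, S. Moran, and U. Shalit. On the ERM principle in meta-learning. arXiv:2411.17898, 2024.
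- J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *J. Amer. Math. Soc.*, 2015.
- S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probab. Stat.*, 2005.
- T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- C. Dwork, L. Hu, and H. Shao. How many domains suffice for domain generalization? A tight characterization via the domain shattering dimension. arXiv:2506.16704, 2025.
- V. Garg, A. Kalai, K. Ligett, and Z. S. Wu. Learn to expect the unexpected: probably approximately correct domain generalization. *AISTATS*, 2021.
- R. Jain, I. Kerenidis, G. Kuperberg, M. Santha, O. Sattath, and S. Zhang. On the power of a unique quantum witness. *Theory of Computing*, 2012.
- J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory*, 2018.
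- C. Y.-Y. Lin and H.-H. Lin. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. *Theory of Computing*, 2016.
- C. Marriott and J. Watrous. Quantum Arthur–Merlin games. *Comput. Complexity*, 2005.
- P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 2006.
- D. Newman and T. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Math.*, 1976.
- S. Sachdeva and N. Vishnoi. Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.*, 2014.
- D. Saxton and A. Thomason. Hypergraph containers. *Invent. Math.*, 2015.
- A. Sherstov. The approximate degree of DNF and CNF formulas. *STOC*, 2022.
- K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.
- R. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
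- Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
- L. Yang, S. Hanneke, and J. Carbonell. A theory of transfer learning with applications to active learning. *Machine Learning*, 2013.
- H. Zheng. How many samples are enough for learning across domains? arXiv:2609.39336, 2026.
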